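# Preserving Distances in Unweighted Graphs through $f$-Pines

Claude

*Autonomous unpublished manuscript*

## Abstract

An $f$-pine of a graph is a minimum spanning tree for the edge weights $f(u)+f(v)$, where $f$ is a function on the nodes. Pines were proposed as forest representations from which the backbone of a graph can be mined. We ask how much of the graph's metric a pine can retain when $f$ must determine it uniquely. This is a real restriction. Fewer than $4^n$ spanning trees of an $n$-node graph qualify, and we construct graphs with a Hamiltonian path of which every such pine stretches a constant fraction of the edges by $\Omega(\log n)$. Nevertheless, we prove that every connected unweighted graph admits a random function $f$, with a single local minimum and a unique pine, such that for each node the expected distance in the pine to its farthest graph neighbor is $O(\log n)$. The pine can moreover be required to contain any prescribed isometric subtree. The bound is optimal up to a constant factor. For unweighted graphs, it strengthens the recent logarithmic bound for unrestricted spanning trees. For weighted Rips graphs, we obtain logarithmic expected stretch up to an additive term, which cannot be omitted.

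**Keywords:** topological data analysis, forest representations, low-stretch spanning trees, graph search, metric spaces

## 1. Introduction

*Motivation.* Vandaele et al. (2020) infer the backbone of a graph in two steps. A core measure $f$ on the nodes first selects a spanning forest, the $f$-pine. The backbone is then optimized within this forest. They judge the outcome partly by how well it preserves distances and commute times, and observe that a poor forest leads to paths that wander through the data. This raises a question about the representation itself:

*If we may choose the core measure, can pines preserve distances as well as arbitrary spanning trees can?*

For constant $f$, every spanning tree is a pine, so the question only has content when $f$ determines its pine. It is then not clear what to expect. Edge weights can single out any of up to $n^{n-2}$ spanning trees, whereas node weights can single out fewer than $4^n$. Moreover, a low value of $f$ at a node makes all of its edges cheap at once. A route that we lay through the graph therefore captures the nodes next to it, including those that other routes depend on.

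*Example.* Let $a,b,c,d$ be pairwise adjacent, and suppose that one route uses $\{a,b\}$ while another uses $\{c,d\}$. An ordinary spanning tree can let these routes pass each other without meeting. A uniquely determined pine cannot (Proposition 4). In a graph with many such crossings, every such pine has to break many routes (Theorem 5).

Despite this obstruction, we show that on unweighted graphs, pines attain the best worst-case guarantee available to spanning trees.

### 1.1 Contributions

- We prove that every connected unweighted graph has a random, uniquely determined pine with expected stretch $O(\log n)$ (Theorem 14). The bound holds for the maximum over all edges at a node. Every sampled pine contains a prescribed isometric subtree, and preserves distances to a prescribed root in that subtree up to a factor 8.
- We show that $\Omega(\log n)$ is unavoidable for such pines, even if only the edges of one Hamiltonian path are to be preserved (Theorem 5). An unrestricted spanning tree preserves these edges exactly.
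- We give a deterministic polynomial-time construction of a single pine with average stretch $O(\log n)$ (Theorem 13 and Appendix A), and derive a bound for weighted Rips graphs (Corollary 15).

### 1.2 Related Work

#### 1.2.1 Pines and Search Trees

Pines were introduced by Vandaele et al. (2019, 2020). To our knowledge, their stretch has not been bounded before. The pines we construct are the *first-in trees of generic search* of Beisegel et al. (2021), in which each node is attached to its earliest visited neighbor. Beisegel et al. (2026) show that these trees lose nothing against arbitrary spanning trees in the maximum number of leaves. We prove a worst-case counterpart for distances.

#### 1.2.2 Low-Stretch Spanning Trees

Alon et al. (1995) proved that random spanning trees need expected stretch $\Omega(\log n)$ on some graphs, and conjectured a matching upper bound. After the polylogarithmic bound of Elkin et al. (2008), the petal decomposition of Abraham and Neiman (2019) reached $O(\log n\log\log n)$. A recent preprint of Hajiaghayi (2026) proves the conjectured $O(\log n)$.

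These constructions select tree edges individually, which a pine cannot do. By Theorem 5, imitating a given spanning tree by a pine may itself cost a factor $\Omega(\log n)$. We therefore give a direct proof. It does not use Hajiaghayi's theorem, but we claim no priority for the unrestricted bound, nor for any part of our charging argument that may overlap with his.

We borrow several ideas. Petals, highways of halved length, and the separate treatment of petals on an existing highway are due to Abraham and Neiman (2019). Region growing goes back to Awerbuch (1985). Charging cuts to telescoping ratios of masses comes from Seymour (1995), Fakcharoenphol et al. (2004), and Bartal (2004), and the latter two also select centers by the masses of their balls. The minimax step is that of Alon et al. (1995). The part specific to pines is to separate the petals by thin layers, and to order the nodes so that unwanted captures neither enter a petal nor accumulate along a path.

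## 2. Methods

Section 2.1 formalizes the question and proves the lower bound. Section 2.2 decomposes a graph into petals, and Section 2.3 turns this decomposition into a core measure. Section 2.4 bounds the stretch of the resulting pine.

Throughout, $G=(V,E)$ is a simple connected unweighted graph on $n\ge2$ nodes. We write $\mathcal N(v)$ for the set of neighbors of $v$. For a subgraph $F$, its degrees are $\delta_F$ and its shortest path distance is $d_F$. For $Y\subseteq V$, we abbreviate $d_{G[Y]}$ to $d_Y$. We identify a subtree with its node set when convenient, and $\log$ has base 2.

### 2.1 The Stretch of a Pine

#### 2.1.1 Strict Pines

**Definition 1** *Let $f:V\to\mathbb R$. An* $f$-pine *(Vandaele et al., 2020) is a spanning tree $F$ of $G$ minimizing $\sum_v\delta_F(v)f(v)$. A spanning tree is a* strict pine *if it is the only $f$-pine for some $f$. We call $f$* unimodal with root $r$ *if it is injective and every node other than $r$ has a neighbor of smaller value.*

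**Definition 2** *The* stretch *of an edge $\{u,v\}\in E$ in a spanning tree $F$ is $d_F(u,v)$. The* local stretch *of a node $v$ is*
$$s_F(v):=\max_{u\in\mathcal N(v)}d_F(u,v).$$
*A subtree $B$ of $G$, possibly a single node, is* isometric *if $d_B(u,v)=d_G(u,v)$ for all $u,v\in B$.*

An isometric subtree is in particular an induced subgraph.

**Proposition 3** *If $f$ is unimodal with root $r$, then the $f$-pine is unique. It joins each $v\ne r$ to its neighbor of smallest value.*

**Proof** An $f$-pine is a minimum spanning tree for the weights $f(u)+f(v)$. Each stated edge is the unique cheapest edge at $v$, so it lies in every minimum spanning tree. Its larger value is attained at $v$, so these $n-1$ edges are distinct. ■

#### 2.1.2 What Strict Pines Cannot Do

**Proposition 4** *A strict pine $F$ is the only spanning tree of $G$ with degree function $\delta_F$. Hence $G$ has fewer than $4^n$ strict pines. Furthermore, the edges of $F$ among four pairwise adjacent nodes never form a perfect matching of these nodes.*

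**Proof** See Appendix B. ■

**Theorem 5** *For infinitely many $n$, there is a 4-regular graph on $n$ nodes with a Hamiltonian path $P$, such that in every strict pine at least $n/12-1$ edges of $P$ have stretch at least $\log_3(n/4)$.*

**Proof** See Appendix B. ■

In particular, under any distribution over the strict pines of this graph, some edge has expected stretch $\Omega(\log n)$.

### 2.2 Carving Petals from a Graph

Fix node masses $\mu:V\to[1,\infty)$ with $\mu(V)=2n$. They express how much we care about the local stretch of each node.

#### 2.2.1 Instances and Heights

**Definition 6** *An* instance *is a triple $(X,H,x)$, where $G[X]$ is connected, the* highway *$H$ is an isometric subtree of $G[X]$, and the* root *$x$ lies in $H$. Edges of $H$ get length 1, and all other edges of $G[X]$ get length 2. For $Y\subseteq X$, let $\ell_Y$ be the resulting distance in $G[Y]$. The* height *and* weight *of $v\in X$ are*
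$$h(v):=\ell_X(x,v),\qquad w(v):=\mu(v)h(v).$$
*A set $Y\subseteq X$ is* grounded *if it contains $x$ and every $\ell_X$-shortest path from $x$ to a node of $Y$.*

We have $d_Y\le\ell_Y\le2d_Y$. Heights are integers below $2n$, and $w(X)\le4n^2$. Since $H$ is isometric, the only $\ell_X$-shortest path from $x$ to a node $p\in H$ is the path in $H$, and $h(p)=d_X(x,p)$. Hence the highway nodes on any shortest path from $x$ form an initial segment. If $Y$ is grounded, then $\ell_Y(x,\cdot)=h$ on $Y$, and $H\cap Y$ is a subtree containing $x$.

Let $L:=5+2\log n$. We process an instance by starting from $Y=X$ and repeating the step below **as long as $Y$ contains a node of height greater than $512L$**. The set $Y$ stays grounded and shrinks in each step (Proposition 10).

#### 2.2.2 Selecting a Target

For $v\in Y\setminus\{x\}$, define
$$M_Y(v,\rho):=\mu(\{u\in Y:d_Y(u,v)\le\rho\}),\qquad y(v):=2+\left\lceil\log\frac{w(X)}{h(v)\,M_Y(v,h(v)/64)}\right\rceil .$$
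The *target* $t$ is a node of $Y\setminus\{x\}$ that minimizes $y(t)/h(t)^2$.

The cost of cutting around $t$ will be proportional to $y(t)/h(t)$. Dividing by $h(t)$ once more ensures that a node far above $t$ is charged only in proportion to the height it loses.

**Lemma 7** *For all $v\in Y\setminus\{x\}$, we have $1\le y(v)\le L$, and the nodes within $d_Y$-distance $h(v)/64$ of $v$ have total weight at least $2^{-y(v)}w(X)$. The target satisfies $h(t)>512\,y(t)$.*

**Proof** See Appendix B. ■

#### 2.2.3 The Petal of a Target

**Definition 8** *Take an $\ell_X$-shortest path from $x$ to $t$, and let $e$ be its last node in $H$. If $h(e)\ge h(t)/2$, the step is* inherited *and we set $z:=e$. Otherwise it is* fresh *and we set $z:=t$. The* spine *$S$ is the part of the path from $x$ to $z$, and $T:=h(z)$. For $u,v\in Y$, let*
$$\sigma(u,v):=h(u)+\ell_Y(u,v)-h(v),\qquad \psi(v):=\max_{q\in S}\big(h(q)-2\sigma(q,v)\big).$$
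*A node $q$ attaining this maximum is a* witness *for $v$.*

In both cases, $T\ge h(t)/2$.

**Lemma 9** *Some node of $S$ has a height $a$, with $T/2+16\le a\le3T/4$, for which the sets*
$$W:=\{v\in Y:\psi(v)\ge a\},\qquad R:=\{v\in Y:a-16\le\psi(v)<a+8\}$$
*satisfy*
$$w(R)\le512\,\frac{y(t)}{h(t)}\,w(W).$$

**Proof** See Appendix B. ■

We call $W$ a *petal*, inherited or fresh according to the step. We call $R$ its *rim*, and the spine node $x_W$ of height $a$ its *apex*. Its highway $H_W$ is $H\cap W$ if it is inherited, and $S\cap W$ if it is fresh. The step ends by replacing $Y$ with
$$Y':=\{v\in Y:\psi(v)<a-8\}\cup\big((H\cap Y)\setminus W\big).$$
Thus we remove the petal and a thin layer around it, but keep the highway nodes of that layer.

**Proposition 10** *Each step has the following properties.*

1. *$Y'$ is grounded and disjoint from $W$.*
2. *$(W,H_W,x_W)$ is an instance, and $h\ge a$ on $W$. Its height function $h_W$ satisfies $h_W\le h-a$ if $W$ is fresh. If $W$ is inherited, then $h_W\le h-a/2$, and $h_W=h-a$ on $H_W$.*
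3. *If $W$ is fresh, then it contains no node of $H$, and $h\ge a+2$ on $W\setminus\{x_W\}$.*
4. *If $v\in W$ has a neighbor $p\in Y'$, then $W$ is inherited and $p\in H$. If moreover $v\notin H$, then $v$ has a neighbor $p'\in H_W$ with $h(p')=h(p)$.*

**Proof** See Appendix B. ■

Every petal is processed recursively as an instance. The recursion ends, since no petal contains the root of the instance it was carved from.

### 2.3 From Petals to a Core Measure

A node of an instance is *loose* if it lies neither in $H$ nor in one of the petals carved from that instance.

**Definition 11** *The* order *of an instance $(X,H,x)$ lists $X$ in three stages, using the recursively defined orders of its petals.*

1. *List $H$ by increasing height. Among nodes of equal height, those of earlier carved petals come first, and those in no petal come last. Nodes of equal height in the same petal follow the order of that petal.*
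2. *For each inherited petal $W$, list $W\setminus H$ in the order of $W$.*
3. *List the rest by increasing* key. *A loose node $v$ has key $h(v)$. A fresh petal with apex height $a$ is one block, listed in its own order, with key $a-\frac12$.*

*Remaining ties are broken arbitrarily.*

**Theorem 12** *For every instance $(X,H,x)$, the position in its order is a unimodal function on $G[X]$ with root $x$. Its pine $F$ contains $H$ and the pine of every petal, and*
$$d_F(x,v)\le4h(v)-2\qquad\text{for all }v\in X\setminus\{x\}.\tag{1}$$

**Proof** See Appendix B. ■

A petal may capture a loose node and so force it into a detour. The term $-2$ in (1) pays for these detours, however many of them occur along a path.

### 2.4 $f$-Pines with Logarithmic Stretch

**Theorem 13** *There is an absolute constant $C$ with the following property. Let $G$ be a connected unweighted graph on $n\ge2$ nodes, $B$ an isometric subtree, $r\in B$, and $\nu$ a probability distribution on $V$. Then there is a unimodal $f:V\to\{1,\dots,n\}$ with root $r$, whose pine $F$ satisfies*
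$$B\subseteq F,\qquad d_F(r,v)\le8\,d_G(r,v)\ \text{ for all }v\in V,\tag{2}$$
*as well as $\sum_v\nu(v)s_F(v)\le C\log n$.*

**Proof** See Appendix B. ■

If $\nu$ is proportional to the degree, this gives a single strict pine whose average stretch over $E$ is at most $C\log n$. Letting $\nu$ vary gives our main result.

**Theorem 14** *Let $G$, $B$, $r$, and $C$ be as in Theorem 13. There is a distribution over unimodal functions $f:V\to\{1,\dots,n\}$ with root $r$, all of whose pines $F$ satisfy (2), such that*
$$\mathbb E\,s_F(v)\le C\log n\qquad\text{for every }v\in V.$$
*In particular, $\mathbb E\,d_F(u,v)\le C\log n\cdot d_G(u,v)$ for all $u,v\in V$.*

**Proof** Consider the finite zero-sum game in which one player picks such a function satisfying (2), the other picks a node $v$, and the first pays $s_F(v)$. By Theorem 13 and the minimax theorem, its value is at most $C\log n$. The last claim follows by summing along a shortest path from $u$ to $v$. ■

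Point clouds are often represented by their Rips graph $\mathcal R_\epsilon$, which joins points at distance at most $\epsilon$ and weighs each edge by that distance. We write $d^\omega$ for weighted shortest path distances.

**Corollary 15** *Let $G=\mathcal R_\epsilon$ be a connected Rips graph of a metric space with $n\ge2$ points. There is a distribution over strict pines $F$ of $G$ such that*
$$\mathbb E\,d^\omega_F(u,v)\le C\log n\cdot\big(2d^\omega_G(u,v)+\epsilon\big)\qquad\text{for all }u,v.$$
*No bound of the form $\mathbb E\,d_F^\omega\le\alpha(n)\,d_G^\omega$ holds for all Rips graphs, even for $n=4$.*

**Proof** See Appendix B. ■

## 3. Discussion and Conclusion

On connected unweighted graphs with $n$ nodes, the optimal worst-case expected stretch of strict pines is $\Theta(\log n)$, as it is for arbitrary spanning trees. It is attained by functions with one local minimum. Their pines depend only on the order of the values, and given $G$, each can be stored in $2n$ bits through its degrees. In this worst-case sense, representing a graph through a function on its nodes costs only a constant factor. The restriction does matter when one particular spanning tree is to be imitated, where Theorems 5 and 14 show that the worst-case loss is $\Theta(\log n)$.

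Our functions are computed from the whole graph. We make no claim about the stretch of pines obtained from the boundary coefficient or the local cluster coefficient. The constant $C$ is large and was not optimized.

## 4. Further Work

*Local core measures.* The coefficients used by Vandaele et al. (2020) are designed to describe the surroundings of a node. It would be useful to know the best stretch that a core measure of bounded scope can guarantee.

*Weighted graphs.* Corollary 15 uses one resolution $\epsilon$ for the whole graph. For nearest neighbor graphs, one would want an additive term that follows the local density.

*Individual graphs.* We do not know whether, on each fixed graph, strict pines come within a constant factor of the smallest achievable maximum expected stretch over all edges.

## Appendix A. Algorithms and Computational Costs

**Theorem A.1** *If $G$ has $m$ edges, the function in Theorem 13 can be computed deterministically with $O(n^2m)$ arithmetic operations.*

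**Proof** The apex of a petal lies in none of the petals nested inside it. Hence all petals in the recursion have distinct apices, and there are fewer than $n$ steps in total. In one step, all distances $d_Y$ and $\ell_Y$ are found in $O(nm)$ operations by breadth-first search, after subdividing the edges of length 2. From these, $y$, $\psi$, and $a$ are found in $O(n^2)$ operations. Each of the at most $n$ instances needs $O(n\log n)$ further operations for its order. ■

## Appendix B. Theorems and Proofs

**Proof of Proposition 4** The cost of a spanning tree depends only on its degrees, which gives the first claim. The degrees are $n$ positive integers with sum $2n-2$, leaving at most $\binom{2n-3}{n-1}<4^n$ possibilities.

Suppose that $\{a,b\}$ and $\{c,d\}$ are the only edges of $F$ among four pairwise adjacent nodes. Name the nodes so that the path in $F$ joining these two edges runs from $a$ to $c$. Deleting both edges leaves three components, containing $b$, $\{a,c\}$, and $d$, respectively. Adding $\{b,c\}$ and $\{a,d\}$ gives a different spanning tree with the same degrees, a contradiction. ■

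**Proof of Theorem 5** By Erdős and Sachs (1963), for every $\gamma\ge3$ there is a 4-regular graph $\Gamma$ with girth at least $\gamma$ and $N\le3^\gamma$ nodes. Passing to a component, we may take $\Gamma$ connected.

Form $G$ by replacing each node of $\Gamma$ with a clique on its four half-edges, and joining the two halves of each edge by a *link*. Then $G$ is 4-regular and $n=4N$, so $\gamma\ge\log_3(n/4)$. An Euler tour of $\Gamma$ yields a Hamiltonian cycle $Z$ of $G$, consisting of all $2N$ links and a perfect matching of each clique. Let $P$ be $Z$ with one edge removed.

If a cycle of $G$ is not contained in one of the cliques, its links form a closed trail in $\Gamma$. It then has at least $\gamma$ links, no two of which are consecutive, so its length is at least $2\gamma$.

Let $F$ be a strict pine, and call an edge of $Z$ *long* if its stretch is at least $\gamma$. By the previous paragraph, a link that is not long lies in $F$. Likewise, the ends of a clique edge of $Z$ that is not long are joined by $F$ within that clique. Call a clique *good* if neither of its two edges in $Z$ is long. The restriction of $F$ to a good clique has no isolated node and is not a perfect matching (Proposition 4), so it is connected.

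Suppose that $k$ links are long and $j$ cliques are not good. At least $2N-k-4j$ links of $F$ join two good cliques. After contracting the good cliques, these links form a forest on $N-j$ nodes. Hence $2N-k-4j\le N-j$, so that $k+j\ge N/3$. Thus $Z$ has at least $n/12$ long edges. ■

**Proof of Lemma 7** All nodes within $d_Y$-distance $h(v)/64$ of $v$ have height at least $h(v)/2$. Their total weight is therefore at least
$$\tfrac12h(v)M_Y(v,h(v)/64)\ge2^{1-y(v)}w(X).$$
This gives the weight bound. As this weight is at most $w(X)$, it also gives $y(v)\ge1$. Since $w(X)\le4n^2$ and $h(v),\mu(v)\ge1$, we have $y(v)\le L$.

Comparing $t$ with a node of height greater than $512L$ gives $y(t)/h(t)^2<1/(512^2L)$. Hence $h(t)^2>512^2L\,y(t)\ge512^2y(t)^2$. ■

The next two proofs use the following facts.

**Lemma B.1** *Let $u,v\in Y$.*

1. *$|\psi(u)-\psi(v)|\le8\,d_Y(u,v)$.*
2. *If $u$ lies on an $\ell_X$-shortest path from $x$ to $v$, then $\psi(u)\le\psi(v)$.*
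3. *If $u$ lies on an $\ell_Y$-shortest path from a witness for $v$ to $v$, then $\psi(u)\ge\psi(v)$.*
4. *$\psi\le h$ on $Y$, with equality on $S$, and $\psi(t)\ge T$.*

**Proof** The function $\sigma$ is nonnegative, satisfies the triangle inequality, and is additive along $\ell_Y$-shortest paths.

1. Along an edge, $\ell_Y(q,\cdot)$ and $h$ each change by at most 2. So $\psi$ changes by at most 8.
2. As $Y$ is grounded, $\sigma(u,v)=0$. So $\sigma(q,v)\le\sigma(q,u)$ for all $q\in S$.
3. For this witness $q$, additivity gives $\sigma(q,u)\le\sigma(q,v)$.
4. We have $h(q)-2\sigma(q,v)\le h(q)-\sigma(q,v)\le h(v)$. Taking $q=v$ gives equality on $S$. Part 2 then gives $\psi(t)\ge\psi(z)=T$. ■

**Proof of Lemma 9** Let $k:=\lfloor T/128\rfloor$. By Lemma 7, $T>256$, and so $k\ge T/256\ge h(t)/512>y(t)$. For $0\le i\le k$, set
$$b_i:=T/2+32i,\qquad w_i:=w(\{v\in Y:\psi(v)\ge b_i\}).$$
By Lemma B.1, every node within $d_Y$-distance $h(t)/64$ of $t$ has
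$$\psi\ge T-h(t)/8\ge3T/4\ge b_k .$$
Lemma 7 now gives $w_0/w_k\le2^{y(t)}$. Hence some $i<k$ satisfies
$$w_i/w_{i+1}\le2^{y(t)/k}\le1+y(t)/k .$$

Consecutive heights on $S$ differ by at most 2, so $S$ has a node of height $a\in[b_i+16,b_i+18]$. This height lies in the stated range. Moreover, $b_i\le\psi<b_{i+1}$ on $R$, and $W$ contains all nodes with $\psi\ge b_{i+1}$. Therefore
$$w(R)\le w_i-w_{i+1}\le\frac{y(t)}{k}\,w(W)\le512\,\frac{y(t)}{h(t)}\,w(W).\qquad■$$

**Proof of Proposition 10** We first evaluate $\psi$ at a node $p\in H\cap Y$.

Suppose that the step is fresh. If $q\in S$ lies beyond $e$, the spine from $x$ to $q$ has $(h(q)+h(e))/2$ edges. Hence
$$h(p)=d_X(x,p)\le\frac{h(q)+h(e)}2+\ell_Y(q,p),$$
which rearranges to $h(q)-2\sigma(q,p)\le h(e)$. For the other $q\in S$, this inequality is trivial. Thus
$$\psi(p)\le h(e)<T/2\le a-16.\tag{3}$$

Suppose that the step is inherited. Write $q\wedge p$ for the last common node of the paths in $H$ from $x$ to $q$ and to $p$. For $q\in S$ we have $\ell_Y(q,p)=d_H(q,p)$, so $\sigma(q,p)=2(h(q)-h(q\wedge p))$. It follows that $\psi(p)=h(z\wedge p)$. Hence $H\cap W$ is the subtree of $H\cap Y$ formed by $x_W$ and its descendants.

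*Part 1.* Disjointness is clear, and $x\in Y'$ since $\psi(x)=0$. By Lemma B.1(2), the set $\{\psi<a-8\}$ contains all shortest paths from $x$ to its nodes. So does $(H\cap Y)\setminus W$, because such paths lie in $H$ and have $\psi<a$.

*Part 2.* Let $v\in W$ have witness $q$. Then $h(v)\ge\psi(v)\ge a$, and
$$0\le\sigma(q,v)\le\frac{h(q)-a}2.\tag{4}$$
By Lemma B.1(3,4), $W$ contains the spine from $x_W$ to $q$, as well as every $\ell_Y$-shortest path from $q$ to $v$. So $G[W]$ is connected.

If $W$ is fresh, then by (3) all edges of $G[W]$ have length 2 in the current instance. The shortest path $S\cap W$ is therefore isometric in $G[W]$. Its edges are halved in the new instance, so by (4),
$$h_W(v)\le\frac{h(q)-a}2+\ell_Y(q,v)=h(v)-a+\sigma(q,v)-\frac{h(q)-a}2\le h(v)-a .$$

If $W$ is inherited, then $H_W$ is a subtree of $H$ rooted at $x_W$. It is thus isometric in $G[W]$, and $h_W=h-a$ on it. Edge lengths do not change, and $h(q)\le T\le2a$. So by (4),
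$$h_W(v)\le h(q)-a+\ell_Y(q,v)=h(v)-a+\sigma(q,v)\le h(v)-a/2 .$$

*Part 3.* The first claim follows from (3). Heights on $S\cap W$ increase in steps of 2. If $v\in W\setminus S$ has witness $q$, then $\ell_Y(q,v)\ge2$, and (4) gives $h(v)\ge h(q)+2-\sigma(q,v)\ge a+2$.

*Part 4.* By Lemma B.1(1), $\psi(p)\ge a-8$. So $p\in H$ by the definition of $Y'$, and the step is inherited by (3).

Suppose that $v\notin H$. Let $q$ be a witness for $v$, and take an $\ell_Y$-shortest path from $q$ to $v$, say with $j$ edges. Its last edge has length 2, and $H$ is isometric, so
$$\ell_Y(q,v)\ge j+1\ge d_H(q,p)=h(q)+h(p)-2h(q\wedge p).$$
We also have $h(v)\le h(p)+2$. Since $q\in H_W$ and $p\notin H_W$, we have $h(q\wedge p)\le a-1$. Together,
$$\sigma(q,v)\ge2h(q)-2h(q\wedge p)-2\ge2(h(q)-a).$$
By (4), this forces $\sigma(q,v)=0$, with equality in each of these inequalities. In particular, $h(v)=h(p)+2$, and only the last edge of the path lies outside $H$.

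The node $p'$ preceding $v$ on the path therefore lies in $H$. It lies in $W$ by Lemma B.1(3). Finally, $\sigma(p',v)=0$ by additivity, so $h(p')=h(v)-2=h(p)$. ■

**Proof of Theorem 12** We use induction on $|X|$. The order starts with $x$. Its restriction to a petal is the order of that petal; for inherited petals this uses $h_W=h-a$ on $H_W$. For $v\neq x$, let $\pi(v)$ be the first neighbor of $v$ in the order.

*Step 1: neighbors of petals.* Let $v\in W\setminus H$ for a petal $W$, and let $u\in X\setminus W$ be adjacent to $v$. The node $u$ is not in an earlier petal, since Proposition 10(4) for that petal would give $v\in H$. Highway nodes leave $Y$ only as part of a petal. Hence $u$ is loose, or it lies in the set $Y'$ left after carving $W$. In the latter case, Proposition 10(4) shows that $W$ is inherited, that $u\in H$, and that $v$ has a neighbor in $H_W$ of the same height as $u$. That neighbor precedes $u$, by the rule for ties in stage 1.

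*Step 2: $\pi(v)$ precedes $v$, and agrees with the parent of $v$ in $H$ or in the pine of its petal, where these are defined.*

- Let $v\in H$. Since $H$ is induced and is listed first, by height, $\pi(v)$ is the parent of $v$ in $H$. If $v$ is a non-apex node of an inherited petal, this is also its parent in the pine of that petal.
- Let $v\in W\setminus H$ with $v\ne x_W$. By induction, $v$ has an earlier neighbor in $W$. Its loose neighbors come after all of $W$. For inherited $W$ this holds by definition, and for fresh $W$ their keys are at least $h(v)-2\ge a$, by Proposition 10(3). With Step 1, we get $\pi(v)\in W$. So $\pi(v)$ is the parent of $v$ in the pine of $W$.
- Let $v$ be the apex of a fresh petal $W$. By Step 1, its neighbors outside $W$ are loose. They include its predecessor on the spine, whose key is $a-2$. So $\pi(v)$ is an earlier loose node of height at most $a-2$.
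- Let $v$ be loose. It has a neighbor $p$ with $h(p)=h(v)-2$. Either $p$ is listed before stage 3, or its key is at most $h(p)$. In both cases $p$ precedes $v$.

Thus the position is unimodal. By Proposition 3, $F$ contains $H$ and the pines of the petals.

*Step 3: depths.* Write $D(v):=d_F(x,v)$. We prove (1) by a second induction, along the order.

For $v\in H\setminus\{x\}$, we have $D(v)=h(v)\le4h(v)-2$.

For $v$ in an inherited petal, we have $D(v)\le a+4h_W(v)\le4h(v)-a$, where $a\ge16$.

For the apex of a fresh petal, Step 2 gives $D(x_W)\le4(a-2)-2+1=4a-9$. For any other node $v$ of that petal,
$$D(v)\le4a-9+4h_W(v)-2\le4h(v)-11 .$$
So (1) holds for petal nodes, and all of them except the fresh apices satisfy
$$D(v)\le4h(v)-11.\tag{5}$$

Finally, let $v$ be loose and $u=\pi(v)$. Then $h(v)\ge2$ and $h(u)\le h(v)+2$.

- If $u\in H$, then $D(v)=h(u)+1\le h(v)+3\le4h(v)-2$.
- If $u$ is a petal node other than a fresh apex, then (5) gives $D(v)\le4(h(v)+2)-11+1=4h(v)-2$.
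- Otherwise, $u$ is loose or a fresh apex, and is listed in stage 3. It comes no later than the neighbor $p$ from Step 2, so its key is at most $h(v)-2$. Heights are integers, so $h(u)\le h(v)-2$. Hence $D(v)\le4h(u)-1\le4h(v)-2$. ■

**Proof of Theorem 13** Let $\mu:=1+n\nu$, and let $f$ be the position in the order of the instance $(V,B,r)$. Theorem 12 gives (2), since $h\le2d_G(r,\cdot)$. It also shows that $F$ contains the pine of every instance in the recursion. As $\nu\le\mu/n$, it suffices to prove that $\sum_v\mu(v)s_F(v)=O(n\log n)$.

*Step 1: the rims account for the stretch.* Fix $v$, and consider the innermost instance that contains $A:=\{v\}\cup\mathcal N(v)$. With the heights of that instance, (1) gives
$$s_F(v)\le4h(v)+4(h(v)+2)=8h(v)+8 .$$
If no step of this instance removes a node of $A$, then $h(v)\le512L$. Otherwise, consider the first step that does, so that $A\subseteq Y$ at its start. Some node of $A$ has $\psi\ge a-8$. Some node of $A$ has $\psi<a$, since $A\not\subseteq W$. By Lemma B.1(1), $v$ lies in the rim of this step. Therefore
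$$\sum_v\mu(v)s_F(v)\le(4096L+8)\,\mu(V)+8\sum_{\text{steps}}w(R),\tag{6}$$
where the last sum runs over the whole recursion, and each rim is weighed in the instance from which its petal is carved.

*Step 2: charging a rim to its petal.* Fix a step. For $v\in W$, set
$$\theta(v):=\frac a{h(v)}\le1,\qquad M^-(v):=M_Y(v,h(v)/64),\qquad M^+(v):=M_Y(v,2h(v)).$$
The choice of $t$ and the bound $h(t)\le4a$ give
$$\frac{y(t)}{h(t)}\,w(v)\le\mu(v)\,y(v)\,\frac{h(t)}{h(v)}\le4\mu(v)\theta(v)y(v).\tag{7}$$

Let $U$ be the set of nodes $v\in W$ for which $\{u\in W:h(u)\le h(v)\}$ has weight at least $w(W)/2$. By considering the highest node of $W\setminus U$, if there is one, we see that $w(U)\ge w(W)/2$.

Since $Y$ is grounded, every $u\in W$ with $h(u)\le h(v)$ satisfies $d_Y(u,v)\le2h(v)$. For $v\in U$, we thus have $w(W)\le2h(v)M^+(v)$, and so
$$y(v)\le4+\log\frac{w(X)}{w(W)}+\log\frac{M^+(v)}{M^-(v)}.$$
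The right-hand side is positive for all $v\in W$. Combining Lemma 9, the bound $w(W)\le2w(U)$, and (7), we obtain
$$w(R)\le4096\sum_{v\in W}\mu(v)\,\theta(v)\left(4+\log\frac{w(X)}{w(W)}+\log\frac{M^+(v)}{M^-(v)}\right).\tag{8}$$

*Step 3: summing the charges of one node.* Fix $v$, and let $W_1\supset\dots\supset W_k$ be the petals that contain it. We may assume $k\ge1$. Let $X_i$, $Y_i$, $w_i$, $h_i$, $\theta_i$, and $M_i^\pm$ be the values of $X$, $Y$, $w$, $h(v)$, $\theta(v)$, and $M^\pm(v)$ when $W_i$ is carved. Thus $X_{i+1}=W_i$ and $Y_{i+1}\subseteq Y_i$.

By Proposition 10(2), $h_{i+1}\le(1-\theta_i/2)h_i$. Since every $\theta_l\le1$, we get
$$\sum_{l=i}^{j}\theta_l\le1+2\ln\frac{h_i}{h_j}\qquad\text{for }i\le j.\tag{9}$$
We now bound the three terms of (8) in turn.

First, $1\le h_k\le h_1\le2n$. So (9) gives
$$4\sum_i\theta_i\le4+8\ln(2n)\le8\log(2n).$$

Second, heights do not increase on passing to a petal, so $w_{i+1}(X_{i+1})\le w_i(W_i)$. Hence
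$$\sum_i\theta_i\log\frac{w_i(X_i)}{w_i(W_i)}\le\log\frac{w_1(V)}{w_k(W_k)}\le2\log(2n).$$

Third, for $\xi\ge0$ let $J(\xi):=\{i:M_i^-\le2^\xi<M_i^+\}$. Since $1\le M_i^-\le M_i^+\le2n$,
$$\sum_i\theta_i\log\frac{M_i^+}{M_i^-}=\int_0^{\log(2n)}\sum_{i\in J(\xi)}\theta_i\;d\xi .$$
Suppose that $i<j$ both lie in $J(\xi)$. As $Y_j\subseteq Y_i$, we have
$$M_{Y_i}(v,2h_j)\ge M_j^+>M_i^-=M_{Y_i}(v,h_i/64),$$
and so $h_i<128h_j$. Applying (9) to the smallest and largest elements of $J(\xi)$ bounds the integrand by $1+2\ln128<11$. The third term is therefore at most $11\log(2n)$.

Summing (8) over all steps now gives
$$\sum_{\text{steps}}w(R)\le4096\cdot21\log(2n)\cdot\mu(V).$$
Together with (6), $L=5+2\log n$, and $\mu(V)=2n$, this completes the proof. ■

**Proof of Corollary 15** Apply Theorem 14 to the underlying unweighted graph, with $B$ a single node. Among the weighted shortest paths from $u$ to $v$, take one with the fewest edges, say $j$. Any two consecutive edges on it have total weight greater than $\epsilon$, as they could otherwise be replaced by one edge of no greater weight. Hence $d_G(u,v)\le j\le2d_G^\omega(u,v)/\epsilon+1$. The bound now follows from $d_F^\omega\le\epsilon\,d_F$.

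For the last claim, take the points $0,\eta,\epsilon-\eta,\epsilon$ on the real line, with $\eta>0$ small. Their Rips graph is complete. In a complete graph, the star centered at a minimizer of $f$ is an $f$-pine, so every strict pine is a star. In each star, one of the pairs $\{0,\eta\}$ and $\{\epsilon-\eta,\epsilon\}$ avoids the center, and lies at distance at least $2\epsilon-3\eta$. Under any distribution, one of these pairs thus has expected distance at least $\epsilon-3\eta/2$, while its distance in $G$ is $\eta$. Letting $\eta\to0$ proves the claim. ■
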